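\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\DFA}{\mathsf{D}_{\mathrm{FA}}}
\newcommand{\DML}{\mathsf{D}_{\mathrm{ML}}}

\begin{document}

\title{The Memory Needed to Outperform First-Arrival Detection over Molecular Timing Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter sends one of $L$ messages by choosing, within a window of length $\Delta$, the release times of exactly $M$ identical particles. The particles suffer independent delays with distribution function $F$. We ask how much memory a receiver needs to obtain a larger diversity gain (error exponent in $M$) than the first-arrival (FA) detector. The receiver may be any finite-state machine with an exact clock. For fixed $L$ and every delay density that is continuous and positive on $(0,\infty)$, we prove that with $o(\sqrt M)$ states the largest diversity gain over \emph{all} release schedules and \emph{all} receivers is $-\log(1-F(\Delta/(L-1)))$. It is attained by simultaneous release and FA detection, which uses $L$ states. For L\'evy and inverse Gaussian delays the order $\sqrt M$ is sharp: $\sigma\sqrt M$ states do strictly better for every $\sigma>0$. If the receiver must decide by a fixed deadline later than $\Delta$, both statements hold with $M$ in place of $\sqrt M$. Finally, for simultaneous release with no deadline and no particle loss, we construct a vernier detector that attains the maximum-likelihood (ML) diversity gain with any number of states growing faster than $M^{1-1/L}$. For binary modulation in this setting, the best diversity gain thus passes from the FA value to the ML value at about $\frac12\log_2 M$ bits of memory, half of what is needed to count the particles.
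\end{abstract}

\section{Introduction}

A molecular timing channel carries a message in the times at which particles are released. The particles are indistinguishable, and each reaches the receiver after an independent random delay. In one dimension this delay has a L\'evy law under free diffusion \cite{farsad} and an inverse Gaussian (IG) law under diffusion with drift \cite{srinivas}. Releasing more particles lowers the probability of error. Murin, Chowdhury, Farsad and Goldsmith \cite{source} named the exponent of this decay, in the number $M$ of particles, the \emph{system diversity gain}.

The intended receivers are nano-scale devices, for which maximum-likelihood (ML) detection is demanding. The works \cite{source,optimal,order} therefore propose releasing all particles together and deciding from the first arrival (FA) alone. For binary modulation, \cite{source} shows that this loses nothing when the delay density has its mode at zero, and finds numerically that it loses little for L\'evy and IG delays. The sequel \cite{order} adds a last-arrival (LA) detector. These results compare particular detectors. They leave open whether some other simple receiver, perhaps helped by a transmitter that staggers its releases, can do better.

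We answer this question with simplicity measured by the number $S$ of memory states. The receiver is otherwise unrestricted: it has an exact clock, random numbers, and arbitrary update rules. The number $L$ of messages is fixed, and every message uses exactly $M$ particles. We prove three results.
\begin{itemize}
\item Let the delay density be continuous and positive on $(0,\infty)$. If $L\le S=o(\sqrt M)$, then simultaneous release at equally spaced times with FA detection has the largest diversity gain among all transmitter--receiver pairs. Under a fixed decision deadline, no earlier than the end of the release window, this remains true for $S=o(M)$ (Theorem~\ref{thm:FA}).
\item For any delay density and simultaneous release, a receiver that waits for all particles attains the ML diversity gain once $S/M^{1-1/L}\to\infty$ (Theorem~\ref{thm:vernier}).
\item For L\'evy and IG delays and every $L$, the orders $\sqrt M$ and $M$ in the first result cannot be increased, the latter for any deadline after the release window (Theorem~\ref{thm:sharp}).
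\end{itemize}

The square root arises because the arrivals come sorted and their total number is known. A particle that does not arrive early must arrive late, so the receiver in effect sees the same information twice. Our detector exploits this by counting modulo slightly different numbers at different times, as on a vernier scale. Our converse pairs early times with late times, and turns any receiver into a nondeterministic program with $S^2$ states that reads independent bits once.

Testing with finite memory goes back to Cover \cite{cover} and Hellman and Cover \cite{hellman}; see \cite{survey} for a survey. In that setting independent samples are presented in the order in which they are drawn. The closest result is due to Tay, Tsitsiklis and Win \cite{tay}, who proved subexponential error decay for tandems with one-bit messages, that is, for time-varying two-state machines. Sorted arrivals are dependent, so those results do not apply here. Our Lemma~\ref{lem:program} is related to two earlier bounds. Moore and Shannon \cite{moore} bounded the size of a relay network from below by a product of two logarithmic error probabilities. Wang \cite{wang} proved that deterministic worst-case approximate counting needs linearly many states, through a potential function summed over levels, and obtained a similar square-root tradeoff. We need a version for nondeterministic programs on random inputs. Tracking a pair of states in Lemma~\ref{lem:two} is the classical device of crossing sequences \cite{hennie}.

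Section~\ref{sec:form} defines the model. Section~\ref{sec:gain} proves the converse and constructs the vernier detector. Section~\ref{sec:spec} treats particular delay laws, and Section~\ref{sec:conc} concludes.

{\bf {\slshape Notation}:} Logarithms are natural unless a base is shown. A \emph{step function} is constant on each cell of a partition of $\R$ into finitely many intervals. Asymptotic notation refers to $M\to\infty$, possibly along a subsequence, with all other parameters fixed.

\section{Problem Formulation}\label{sec:form}

\subsection{System Model}

Fix $L\ge2$ and $\Delta>0$, and put $d\triangleq\Delta/(L-1)$. The message $l$ is uniform on $\{0,\dots,L-1\}$. It is sent using a \emph{schedule} $\mathbf{x}^{(l)}\in[0,\Delta]^M$, and the arrival times are
\begin{align}
Y_m=x^{(l)}_m+Z_m,\qquad m=1,\dots,M.
\end{align}
The delays $Z_m$ are i.i.d., with a probability density $f$ that vanishes on $(-\infty,0]$ and with distribution function $F$. \emph{Simultaneous release}, the case studied in \cite{source}, means that $x_m^{(l)}=\xi_l$ for all $m$, where the constellation $\xi_0<\dots<\xi_{L-1}$ does not depend on $M$.

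A sequence of systems with average error probabilities $P_\varepsilon^{(M)}$ has diversity gain
\begin{align}
\mathsf{D}\triangleq\lim_{M\to\infty}-\frac1M\log P_\varepsilon^{(M)}.
\end{align}
We do not assume that the limit exists. Our upper bounds hold for the limit superior and our lower bounds for the limit inferior.

Under simultaneous release, write $f_l=f(\cdot-\xi_l)$. Chernoff's theorem \cite{chernoff} and the union bound give the ML diversity gain, which no receiver exceeds:
\begin{align}
\DML=\min_{l\ne l'}\ \sup_{0<s<1}\ -\log\int f_l^{\,s}f_{l'}^{\,1-s}. \label{eq:ML}
\end{align}

\subsection{Receiver Model}

\begin{definition}
An \emph{$S$-state receiver} has a state set $\mS$ with $|\mS|\le S$, an initial state, and the following rules, applied in chronological order.
\begin{enumerate}[label=\emph{\roman*})]
\item When a particle arrives at time $y$, the state $s$ becomes $u(s,y,V)$. Here $u$ is measurable and $V$ is a fresh uniform random number.
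\item At each of finitely many prescribed \emph{clock instants}, a prescribed map of $\mS$ into itself is applied.
\item After all arrivals and clock instants, a prescribed map turns the state into a decision.
\end{enumerate}
The receiver has \emph{deadline} $T$ if its state never changes after time $T$.
\end{definition}

Ties between events have probability zero. The rules, including the number of clock instants, may depend on $M$, $f$ and the schedules. Choosing the schedules or the rules at random only averages the error probability over systems of this form, so it cannot help.

Let $P^*(M,S)$ be the infimum of the error probability over all schedules and all $S$-state receivers. Let $P_T^*(M,S)$ be the same infimum over receivers with deadline $T$.

\section{System Diversity Gain under Memory Constraints}\label{sec:gain}

\subsection{Hypotheses with a Common Support}

The FA detector owes its exponent to arrival times that are possible under one message and impossible under another. We first show that without such times a small receiver has no exponent at all.

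A \emph{program} of length $n\ge1$ and width $W$ is a directed multigraph with layers $\mV_0,\dots,\mV_n$ of at most $W$ nodes each. The first layer is a single source and the last is a single sink. Every edge leads from some $\mV_{t-1}$ to $\mV_t$ and is labeled $0$ or $1$. A node may have any number of outgoing edges with either label. The program \emph{accepts} $\bom\in\{0,1\}^n$ if $\bom$ labels a path from the source to the sink, and \emph{rejects} it otherwise.

A law on $\{0,1\}^n$ is \emph{$K$-balanced} if its bits are independent and each bit takes each value with probability at least $e^{-K}$.

\begin{lemma}\label{lem:program}
For any program of length $n$ and width $W$, and any $K$-balanced laws $P$ and $Q$,
\begin{align}
\max\{P(\mathrm{reject}),Q(\mathrm{accept})\}\ge e^{-3(K+1)\sqrt{nW}}.
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $R=\sqrt{2K(K+2)nW}$, so that $K+R\le3(K+1)\sqrt{nW}$. We assume $Q(\mathrm{accept})\le e^{-K-R}$ and show that $P(\mathrm{reject})\ge e^{-R}$.

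Discard all nodes that cannot be reached from the source. If the sink is among them, the claim is trivial. For $a\in\mV_t$ define the \emph{level}
\begin{align*}
\lambda(a)=-\log Q\{\omega_1\cdots\omega_t\text{ labels a path to }a\},
\end{align*}
where paths start at the source. The source has level $0$ and the sink has level at least $K+R$. For $a\in\mV_t$ and $a'\in\mV_{t'}$ with $t<t'$, concatenation of paths and independence of the bits give
\begin{align}
Q\{\omega_{t+1}\cdots\omega_{t'}\text{ labels a path }a\to a'\}\le e^{\lambda(a)-\lambda(a')}. \label{eq:link}
\end{align}

For $v\in\R$ let $N_t(v)=\sum_{a\in\mV_t}e^{-|\lambda(a)-v|}$. Call layer $t$ \emph{quiet} if $N_t(v)<e^{-K/2}$, and \emph{busy} otherwise. The indicator that layer $t$ is busy is at most
\begin{align*}
\sum_{a\in\mV_t}\min\{1,e^{K/2-|\lambda(a)-v|}\},
\end{align*}
and each term has integral $K+2$ over $v\in\R$. We can therefore fix $v\in(K/2,K/2+R)$ for which at most $(K+2)nW/R$ of the layers $1,\dots,n-1$ are busy. Layers $0$ and $n$ are quiet for every $v$ in this interval.

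Let $t<t'$ be successive quiet layers. Call a string $\omega_{t+1}\cdots\omega_{t'}$ \emph{crossing} if it labels a path from a node of $\mV_t$ of level less than $v$ to a node of $\mV_{t'}$ of level at least $v$. By \eqref{eq:link} and the union bound, the crossing strings have total $Q$-probability at most
\begin{align*}
N_t(v)N_{t'}(v)<e^{-K}.
\end{align*}
If $t'=t+1$, it follows that no string is crossing. If $t'>t+1$, at least one string is not crossing, and we fix the bits $\omega_{t+1},\dots,\omega_{t'}$ to such a string. This fixes $t'-t\le2(t'-t-1)$ bits, at most two for each busy layer.

Altogether we have fixed at most $2(K+2)nW/R=R/K$ bits. A path from the source to the sink starts below level $v$ and ends above it, so its label contains a crossing string. Hence every input that agrees with the fixed bits is rejected. These inputs have $P$-probability at least $e^{-R}$.
\end{IEEEproof}

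The next lemma concerns a machine that reads a string forward and then backward.

\begin{lemma}\label{lem:two}
Let $|\mS|\le S$ and $n\ge0$. Let $\gamma$, $\alpha_t^\omega$ and $\beta_t^\omega$, for $1\le t\le n$ and $\omega\in\{0,1\}$, be maps of $\mS$ into itself, and put
\begin{align}
\Phi_{\bom}=\beta_1^{\omega_1}\circ\cdots\circ\beta_n^{\omega_n}\circ\gamma\circ\alpha_n^{\omega_n}\circ\cdots\circ\alpha_1^{\omega_1}. \label{eq:two}
\end{align}
Let $P$ and $Q$ be $K$-balanced. For each $s\in\mS$ there is a state $\phi(s)$ such that the event $\Phi_{\bom}(s)=\phi(s)$ has probability at least $S^{-1}e^{-3(K+1)S\sqrt n}$ under both $P$ and $Q$.
\end{lemma}

\begin{IEEEproof}
The case $n=0$ is trivial. Otherwise let $\kappa_0=e^{-3(K+1)S\sqrt n}$, and let $\mathcal A$ be the set of states $s'$ with $P\{\Phi_{\bom}(s)=s'\}\ge\kappa_0/S$. Then $P\{\Phi_{\bom}(s)\notin\mathcal A\}<\kappa_0$.

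Take $n+1$ copies of $\mS\times\mS$ as layers. Join $(p,q)$ in layer $t-1$ to $(p',q')$ in layer $t$, with label $\omega$, whenever
\begin{align*}
p'=\alpha_t^\omega(p)\quad\text{and}\quad q=\beta_t^\omega(q').
\end{align*}
In layer $0$ keep only $\{s\}\times\mathcal A$, merged into a source. In layer $n$ keep only the pairs $(p,\gamma(p))$, merged into a sink. This program has width $S^2$, and it accepts $\bom$ exactly when $\Phi_{\bom}(s)\in\mathcal A$. Lemma~\ref{lem:program} gives $Q\{\Phi_{\bom}(s)\in\mathcal A\}\ge\kappa_0$. Some state of $\mathcal A$ thus has $Q$-probability at least $\kappa_0/S$, and we take it as $\phi(s)$.
\end{IEEEproof}

We also need two approximation facts, which are proved in the Appendix.

\begin{lemma}\label{lem:step}
Let $p_0,p_1$ be probability densities on $\R$ that are positive on the same set. Let $T\in\R$ and $0<\epsilon<1$. There are disjoint intervals $\mI_1<\dots<\mI_J$, none with $T$ in its interior, probability densities $\nu_j$ on $\mI_j$, and probability vectors $(a_{0j})_j$, $(a_{1j})_j$ with positive rational entries, such that almost everywhere
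\begin{align}
p_i\ge(1-\epsilon)\sum_{j=1}^J a_{ij}\nu_j,\qquad i=0,1. \label{eq:step}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:count}
Let $w_M,w_M'$ be probability mass functions on $\Z^r$, let $e_M:\Z^r\to[0,1]$, and let $\boldsymbol\pi\in\R^r$. Suppose that
\begin{enumerate}[label=\roman*)]
\item for each $\eta>0$, the $w_M$-probability that $\|\bn/M-\boldsymbol\pi\|>\eta$ decays exponentially in $M$;
\item $w_M'(\bn_M)\ge e^{-o(M)}$ whenever $w_M(\bn_M)>0$ and $\bn_M/M\to\boldsymbol\pi$.
\end{enumerate}
If $\sum w_Me_M\ge e^{-o(M)}$, then $\sum w_M'e_M\ge e^{-o(M)}$.
\end{lemma}

To check the second condition we use a consequence of Stirling's formula. If $0<\rho<1$, $N\to\infty$ and $n/N\to\rho$, then a binomial$(N,\rho)$ variable equals $n$ with probability $e^{-o(N)}$.

\begin{proposition}\label{prop:common}
Let $p_0,p_1$ be probability densities on $\R$ that are positive on the same set. Under hypothesis $i$, let the $M$ arrival times be i.i.d.\ with density $p_i$, and let $e_i$ be the error probability of an $S_M$-state receiver. Then $e_0+e_1\ge e^{-o(M)}$ in each of the following cases:
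\begin{enumerate}[label=(\alph*)]
\item $S_M=o(\sqrt M)$;
\item $S_M=o(M)$, and the receivers have a fixed deadline $T$ with $\int_T^\infty p_0>0$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
By \eqref{eq:step}, $e_i$ is at least $(1-\epsilon)^M$ times the error probability under the density $\sum_ja_{ij}\nu_j$. As $\epsilon$ can be arbitrarily small, it suffices to treat $p_i=\sum_ja_{ij}\nu_j$. In case (b) we take $\epsilon<\int_T^\infty p_0$, which forces some $\mI_j$ to lie after $T$. We attach to each particle the random number $V$ that is used at its arrival.

\emph{Case (a): pairing the intervals.}
Let $R$ be a common denominator of the $a_{ij}$. Split each $\mI_j$ with $a_{0j}\ne a_{1j}$ into $R|a_{0j}-a_{1j}|$ intervals of equal $\nu_j$-mass. After renaming, $p_i$ has the same form, and now
\begin{align*}
a_{0j}-a_{1j}\in\{0,1/R,-1/R\}.
\end{align*}
Call $\mI_j$ neutral, positive or negative accordingly. The differences sum to zero, so there are equally many positive and negative intervals.

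Repeatedly pair a positive and a negative interval that are adjacent among the non-neutral intervals not yet paired. When a pair is formed, every non-neutral interval between its members belongs to an earlier pair, and that pair lies entirely between them. Each pair $j<j'$ satisfies
\begin{align}
a_{0j}+a_{0j'}=a_{1j}+a_{1j'}. \label{eq:pair}
\end{align}

\emph{Case (a): reduction to independent bits.}
Let $G_j$ be the quantile function of $\nu_j$, which is strictly increasing on $(0,1)$. Generate each particle as follows. Choose a \emph{group}, meaning a pair or a neutral interval, with probability equal to its total weight. By \eqref{eq:pair} this choice has the same law under both hypotheses. Draw $U$ uniformly from $(0,1)$. For a neutral interval $\mI_j$, set $Y=G_j(U)$. For a pair $j<j'$, draw a bit $\omega$ that equals $1$ with probability $a_{ij}/(a_{ij}+a_{ij'})$ under hypothesis $i$, and set
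\begin{align*}
Y=\begin{cases}G_j(U),&\omega=1,\\ G_{j'}(1-U),&\omega=0.\end{cases}
\end{align*}
Then $Y$ has density $p_i$.

Condition on the groups and on the numbers $U$ and $V$ of all particles. Their joint law does not depend on the hypothesis. Only the bits remain random, and both of their laws are $K$-balanced for some $K$ independent of $M$.

The run of the receiver is now a composition of maps of $\mS$. Clock instants and neutral particles contribute fixed maps. Every other particle has two candidate arrival times. At each of them the receiver applies either its arrival rule or the identity, depending on the particle's bit. The bits of a pair $j<j'$ are read in increasing order of $U$ during $\mI_j$, in decreasing order during $\mI_{j'}$, and nowhere else.

\emph{Case (a): eliminating the pairs.}
Consider the first pair formed. Only fixed maps act between its two intervals. After fixed maps are absorbed into their neighbors, the part of the run from the start of $\mI_j$ to the end of $\mI_{j'}$ therefore has the form \eqref{eq:two}, with $n\le M$. Let $\phi$ be the map given by Lemma~\ref{lem:two}, and let
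\begin{align*}
\kappa=S_M^{-1}e^{-3(K+1)S_M\sqrt M}=e^{-o(M)}.
\end{align*}
The bits of the other pairs determine the state $s$ that enters this part of the run, as well as the map applied after it. Given those bits, the part ends in $\phi(s)$ with probability at least $\kappa$. So, under either hypothesis, the probability of each final state is at least $\kappa$ times its probability when this part is replaced by the fixed map $\phi$.

Make this replacement, and repeat the argument for the remaining pairs in the order of their formation. After at most $J$ steps the run is deterministic. Its final state has probability at least $\kappa^J$ in the original run under both hypotheses, and the decision in that state is wrong under one of them. Averaging over the conditioning gives $e_0+e_1\ge\kappa^J=e^{-o(M)}$.

\emph{Case (b).}
Let $\mathcal J$ index the intervals before $T$, and let $A_i=\sum_{j\in\mathcal J}a_{ij}$. If $\mathcal J$ is empty, then $e_0+e_1=1$. Otherwise $0<A_i<1$. For $k\ge0$, let $e_i(k)$ be the error probability under hypothesis $i$ when the receiver sees $k$ i.i.d.\ arrivals with density $\sum_{j\in\mathcal J}a_{ij}\nu_j/A_i$. Then $e_i$ is the mean of $e_i(k)$ for $k$ binomial$(M,A_i)$. Let $\tilde e_i$ be its mean for $k$ Poisson with mean $MA_i$.

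The Poisson experiment can be generated from a Poisson process of candidates with intensity $M\sum_{j\in\mathcal J}(a_{0j}+a_{1j})\nu_j$. Under hypothesis $i$, a candidate in $\mI_j$ is kept with probability $a_{ij}/(a_{0j}+a_{1j})$. Given the $n$ candidates and their numbers $V$, the receiver is a program of width $S_M$ reading $K$-balanced bits, where acceptance means deciding $0$. Since $\E n\le2M$, Lemma~\ref{lem:program} and Jensen's inequality yield
\begin{align*}
\tilde e_0+\tilde e_1\ge\E\,e^{-3(K+1)\sqrt{nS_M}}\ge e^{-3(K+1)\sqrt{2MS_M}}.
\end{align*}
(For $n=0$ the conditional errors sum to one.) The right side is $e^{-o(M)}$. Split the values of $M$ according to which $\tilde e_i$ is larger. On each part, Lemma~\ref{lem:count} with $\boldsymbol\pi=A_i$ transfers the bound from $\tilde e_i$ to $e_i$.
\end{IEEEproof}

\subsection{The FA Detector}

Consider simultaneous release at $\xi_l=ld$. Let the receiver start in state $L-1$ and, at an arrival at time $y$, replace its state $s$ by $\min\{s,\lfloor y/d\rfloor\}$. Its final state and decision is
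\begin{align}
\hat l=\min\Big\{L-1,\ \big\lfloor \min_m Y_m/d\big\rfloor\Big\}. \label{eq:FArule}
\end{align}
This is the FA detector of \cite{source,optimal} with its thresholds placed at the release times. It has $L$ states and deadline $\Delta$. Its error probability is $(1-1/L)(1-F(d))^M$, so its diversity gain is
\begin{align}
\DFA=-\log(1-F(d)). \label{eq:DFA}
\end{align}
Our main theorem states that no system with a small receiver does better.

\begin{theorem}\label{thm:FA}
Let $f$ be continuous and positive on $(0,\infty)$, and let $S_M\ge L$.
\begin{enumerate}[label=(\alph*)]
\item If $S_M=o(\sqrt M)$, then
\begin{align*}
\lim_{M\to\infty}-\frac1M\log P^*(M,S_M)=\DFA.
\end{align*}
\item If $T\in[\Delta,\infty)$ is fixed and $S_M=o(M)$, then
\begin{align*}
\lim_{M\to\infty}-\frac1M\log P_T^*(M,S_M)=\DFA.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The rule \eqref{eq:FArule} attains $\DFA$ in both cases. For the converse, take any sequence of admissible systems. Pass to a subsequence along which $-M^{-1}\log P_\varepsilon^{(M)}$ tends to its limit superior.

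\emph{Step 1: two messages start at nearly the same time.}
Fix $\eta>0$, and say that a release time $x$ has \emph{type} $\lfloor x/\eta\rfloor$. There are finitely many types. Let $N_{lk}$ be the number of particles of type $k$ in schedule $l$. Along a further subsequence, $N_{lk}/M\to\pi_{lk}$ for all $l$ and $k$. Let $k_l$ be the least $k$ with $\pi_{lk}>0$. The $L$ numbers $k_l\eta$ lie in $[0,\Delta]$, so after renaming the messages we have
\begin{align}
0\le(k_1-k_0)\eta\le d. \label{eq:close}
\end{align}

\emph{Step 2: removing the early arrivals.}
Define $f_\eta(z)=\min_{0\le t\le\eta}f(z-t)$ for $z>\eta$, and $f_\eta(z)=0$ otherwise. This function is continuous and positive on $(\eta,\infty)$. By monotone convergence,
\begin{align}
m_\eta\triangleq\int_{d+\eta}^\infty f_\eta\ \longrightarrow\ 1-F(d)\qquad\text{as }\eta\downarrow0. \label{eq:meta}
\end{align}
Put $t^*=(k_1+1)\eta$, and write
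\begin{align*}
f_\eta(y-k\eta)\,\mathbf 1\{y>t^*\}=c_kh_k(y),
\end{align*}
where $0<c_k\le1$ and $h_k$ is a probability density. The arrival density of every particle of type $k$ is at least $c_kh_k$. By \eqref{eq:close}, $c_k\ge m_\eta$ for $k\ge k_0$. Schedules $0$ and $1$ contain only $o(M)$ particles of the types $k<k_0$.

Consider the experiment $i\in\{0,1\}$ in which $N_{ik}$ particles have arrival density $h_k$, for each $k$. Read every decision other than $0$ as $1$, and let $e_i$ be the error probability in experiment $i$. The preceding bounds give
\begin{align}
P_\varepsilon^{(M)}\ge\frac1L\,m_\eta^M\,e^{-o(M)}(e_0+e_1). \label{eq:reduce}
\end{align}

\emph{Step 3: comparison with i.i.d.\ arrivals.}
All the $h_k$ are continuous and positive on $[\Delta+2\eta,\Delta+3\eta]$. Let $\nu$ be the uniform density on this interval. For some $\rho\in(0,1)$ there are then probability densities $\tilde h_k$ with
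\begin{align*}
h_k=\rho\tilde h_k+(1-\rho)\nu\qquad\text{for all }k.
\end{align*}
Let $e_i(\bn)$ be the probability of deciding against $i$ when $n_k$ particles have density $\tilde h_k$, for each $k$, and the other $M-\sum_kn_k$ have density $\nu$. This is well defined because the particles are indistinguishable. We have $e_i=\sum_{\bn}w_i'(\bn)e_i(\bn)$, where under $w_i'$ the $n_k$ are independent binomial$(N_{ik},\rho)$ variables.

Suppose instead that the arrivals are i.i.d.\ with density $p_i=\sum_k\pi_{ik}h_k$. The error probability is then $\sum_{\bn}w_i(\bn)e_i(\bn)$, where $w_i$ is multinomial with cell probabilities $\rho\pi_{ik}$ and a remaining cell of probability $1-\rho$. Both $p_0$ and $p_1$ are positive exactly on $(t^*,\infty)$, so Proposition~\ref{prop:common} applies in both cases of the theorem. Along a further subsequence, for one fixed $i$,
\begin{align*}
\sum_{\bn}w_i(\bn)e_i(\bn)\ge e^{-o(M)}.
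\end{align*}

We apply Lemma~\ref{lem:count} with $\boldsymbol\pi=(\rho\pi_{ik})_k$. Its first condition follows from Hoeffding's inequality. For the second, let $w_i(\bn)>0$ and $\bn/M\to\boldsymbol\pi$. If $\pi_{ik}>0$, then $n_k/N_{ik}\to\rho$, so the $k$th binomial factor of $w_i'(\bn)$ is $e^{-o(M)}$. If $\pi_{ik}=0$, then $n_k=0$, and the factor is $(1-\rho)^{N_{ik}}=e^{-o(M)}$. Hence $e_i\ge e^{-o(M)}$.

By \eqref{eq:reduce}, the limit superior of $-M^{-1}\log P_\varepsilon^{(M)}$ is at most $-\log m_\eta$. Letting $\eta\downarrow0$ and using \eqref{eq:meta} completes the proof.
\end{IEEEproof}

\begin{remark}\label{rem:loss}
Particle loss has the same effect as a deadline. Suppose that $Z_m=\infty$ with probability $1-\int f>0$, as for a spherical receiver in three dimensions \cite{farsad}, and let $F(z)=\int_0^zf$. Then part (a) holds for all $S_M=o(M)$ with $S_M\ge L$. In Steps 2 and 3, add the atom at infinity to each minorant and to $m_\eta$. Then map the time axis smoothly and increasingly onto $(-\infty,0)$, place the lost particles uniformly in $(0,1)$, and use Proposition~\ref{prop:common}(b) with $T=0$.
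\end{remark}

\subsection{The Vernier Detector}

We return to the lossless channel. Suppose we want the number $N$ of arrivals before a given time. A counter would use $M+1$ states. Instead, move a pointer around a circle, by $1/(k+1)$ of a turn for each early arrival and by $1/k$ of a turn for each late one, rounding once when the step changes. This uses $k+1$ states. The pointer ends within $1/(2k)$ of
\begin{align*}
\frac Mk-\frac{N}{k(k+1)}\pmod 1.
\end{align*}
Since $M$ is known, the choice $k=\lceil\sqrt{2M}\rceil$ reveals $N$ to within $O(\sqrt M)$. The following lemma extends this to several statistics at once.

\begin{lemma}\label{lem:vernier}
Let $g_1,\dots,g_r:\R\to\{0,\dots,G\}$ be step functions. For every integer $k>G\ge1$ there is a receiver with at most $2k^r$ states whose final state determines numbers $\theta_1,\dots,\theta_r\in[0,1)$ such that, almost surely and modulo $1$,
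\begin{align}
\theta_j\equiv\frac1{k^{r+1}}\sum_{m=1}^Mg_j(Y_m)+O\Big(\frac1k+\frac M{k^{r+2}}\Big). \label{eq:vernier}
\end{align}
The implied constant depends only on $g_1,\dots,g_r$.
\end{lemma}

\begin{IEEEproof}
Partition $\R$ into finitely many intervals on which all the $g_j$ are constant. On each interval define
\begin{align*}
q=k^r+\sum_{j=1}^rg_jk^{j-1},\qquad v_j=\frac{\lfloor q/k^j\rfloor}{q}\quad(1\le j\le r).
\end{align*}
The $g_j$ are digits of $q$ in base $k$. Hence $q<2k^r$, $q=k^r(1+O(1/k))$, and the fractional part of $q/k^j$ is $g_j/k+O(k^{-2})$. Therefore
\begin{align}
v_j=k^{-j}-g_jk^{-r-1}+O(k^{-r-2}). \label{eq:v}
\end{align}

The multiples of $\mathbf v=(v_1,\dots,v_r)$ form a subgroup $\Gamma$ of $(\R/\Z)^r$ with at most $q$ elements. Every point $\boldsymbol\psi\in[0,1)^r$ is within $O(1/k)$ of $\Gamma$. To see this, let $n=\sum_j\lfloor k\psi_j\rfloor k^{j-1}<k^r$. Then $nk^{-j}$ is within $1/k$ of $\psi_j$ modulo $1$, and $n(v_j-k^{-j})=O(1/k)$ by \eqref{eq:v}.

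The receiver stores an element of the group $\Gamma$ of the current interval, starting from $\mathbf 0$. At each arrival it adds the current $\mathbf v$. At each boundary between intervals it moves to a nearest element of the next group. The number of boundaries is fixed, so the total rounding error is $O(1/k)$. If $\boldsymbol\psi$ is the final element, then \eqref{eq:v} shows that $\theta_j=(Mk^{-j}-\psi_j)\bmod 1$ satisfies \eqref{eq:vernier}.
\end{IEEEproof}

\begin{theorem}\label{thm:vernier}
Consider simultaneous release with any constellation of size $L$, any probability density $f$, and no deadline. For each $D<\DML$ there are receivers with $O(M^{1-1/L})$ states and diversity gain at least $D$. Consequently, if $S_M/M^{1-1/L}\to\infty$, the best diversity gain of $S_M$-state receivers is $\DML$.
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:ML}, for each $l<l'$ we can choose $s\in(0,1)$ with $\int f_l^sf_{l'}^{1-s}<e^{-D}$. Let $\bar f=\sum_lf_l$, and on $\{\bar f>0\}$ let $w_l=\max\{\log(f_l/\bar f),-B\}$. As $B\to\infty$, both
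\begin{align}
\int f_l\,e^{-(1-s)(w_l-w_{l'})}\quad\text{and}\quad\int f_{l'}\,e^{s(w_l-w_{l'})} \label{eq:mgf}
\end{align}
tend to $\int f_l^sf_{l'}^{1-s}$. Indeed, the integrands converge pointwise and are at most $\bar f$, since $w_l-w_{l'}$ lies between $0$ and $\log(f_l/f_{l'})$.

Fix a positive integer $B$ for which all the integrals \eqref{eq:mgf} are less than $e^{-D}$. Step functions are dense in $L^1(\bar f(y)\,dy)$. We may therefore replace the $w_l$ by step functions with values in $[-B,0]\cap R^{-1}\Z$, for some positive integer $R$, and keep these strict inequalities.

Apply Lemma~\ref{lem:vernier} with $r=L-1$, $G=2RB$,
\begin{align*}
g_l=R(w_l-w_0+B),\qquad k=\big\lceil((G+1)M)^{1/L}\big\rceil.
\end{align*}
This takes $O(M^{1-1/L})$ states. The main term in \eqref{eq:vernier} lies in $[0,G/(G+1)]$ and the error term is $o(1)$, so for large $M$ the reduction modulo $1$ can be undone. The final state thus determines each sum $\sum_m(w_l-w_0)(Y_m)$ up to an error bounded by a deterministic $o(M)$. The receiver decides for the $l\in\{0,\dots,L-1\}$ with the largest estimate.

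Mistaking $l$ for $l'$ requires $\sum_m(w_l-w_{l'})(Y_m)\le o(M)$. By Markov's inequality and \eqref{eq:mgf}, this has probability at most $e^{-DM+o(M)}$ when $l$ is sent. The union bound proves the first claim. The second follows because these receivers have at most $S_M$ states for large $M$, for every $D<\DML$.
\end{IEEEproof}

For the binary modulation of \cite{source,order}, the two bounds meet for an arbitrary delay density.

\begin{corollary}\label{cor:binary}
Consider simultaneous release at $0$ or $\Delta$, with no deadline. Let $f$ be any probability density for which $\mathcal C=\{f_0f_1>0\}$ has positive measure, and put
\begin{align*}
\mathsf D_0=-\log\min\Big\{\int_{\mathcal C}f_0,\int_{\mathcal C}f_1\Big\}.
\end{align*}
The best diversity gain of $S_M$-state receivers is $\mathsf D_0$ if $2\le S_M=o(\sqrt M)$, and is $\DML$ if $S_M/\sqrt M\to\infty$.
\end{corollary}

\begin{IEEEproof}
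Let $i$ attain the minimum. A two-state receiver can decide $i$ exactly when some arrival falls in $\{f_i>0\}\setminus\mathcal C$. Its error probability is $\frac12e^{-M\mathsf D_0}$. Conversely, under either message all arrivals fall in $\mathcal C$ with probability at least $e^{-M\mathsf D_0}$. Given this event, Proposition~\ref{prop:common}(a) applies. The last claim is Theorem~\ref{thm:vernier} with $L=2$.
\end{IEEEproof}

If $f$ is positive exactly on $(0,\tau)$, where $\Delta<\tau\le\infty$, then $\mathsf D_0$ is the larger of $-\log(1-F(\Delta))$ and $-\log F(\tau-\Delta)$. These are the FA and LA gains computed in \cite{order}. The better of those two detectors is therefore optimal among all receivers with $o(\sqrt M)$ states.

\begin{remark}
The vernier detector saves memory but not time. It must be read after the particles have arrived, and it relies on knowing their number. Theorem~\ref{thm:FA}(b) and Remark~\ref{rem:loss} show that this is unavoidable for the densities covered there. With a fixed deadline or a fixed loss probability, no receiver with $o(M)$ states improves on the FA gain.
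\end{remark}

\section{Specific Propagation Profiles \\ and Numerical Results}\label{sec:spec}

\subsection{The Uniform and Exponential Distributions}

For binary modulation these laws have $\DFA=\DML$ \cite{source}, so two states are as good as any number. For the exponential law with rate $b$, Theorem~\ref{thm:FA} also covers larger message sets and arbitrary schedules. The optimal gain with $L\le S_M=o(\sqrt M)$ states is $b\Delta/(L-1)$.

\subsection{The Inverse Gaussian and L\'evy Distributions}

Let
\begin{align}
f(z)=\sqrt{\frac b{2\pi z^3}}\exp\Big(-\frac{b(1-z/\mu)^2}{2z}\Big),\quad z>0. \label{eq:IG}
\end{align}
This is the IG density for $0<\mu<\infty$ and the L\'evy density for $\mu=\infty$. In both cases $F(z)\le e^{-b/(3z)}$ for all small $z$. For these laws the memory conditions of Theorem~\ref{thm:FA} are also necessary.

\begin{theorem}\label{thm:sharp}
Let $f$ be given by \eqref{eq:IG}, let $L\ge2$ and $\sigma>0$, and use simultaneous release at $\xi_l=ld$. A diversity gain strictly larger than $\DFA$ is achieved
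\begin{enumerate}[label=(\alph*)]
\item with no deadline, by receivers that have at most $\sigma\sqrt M$ states for large $M$;
\item with any fixed deadline $T>\Delta$, by receivers that have at most $\sigma M$ states for large $M$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We first build a score that separates release at $0$ from release at $d$, given that nothing arrives before $d$. Let $h=f(d)/(1-F(d))$ and $A_J=\sum_{j=1}^J\lfloor J/j\rfloor$. Since $A_J/J\to\infty$, we can fix $J$ with
\begin{align}
\frac{bhA_J}{8J}-\log2>\DFA. \label{eq:J}
\end{align}
For $\delta>0$, let $g(y)=\lfloor J/j\rfloor$ when $(j-1)\delta<y-d\le j\delta$ and $1\le j\le J$, and let $g(y)=0$ elsewhere. Put $\tau=h\delta A_J/2$ and $\beta=b/(4J\delta)$, so that $\beta\tau=bhA_J/(8J)$.

As $\delta\downarrow0$, the ratio $\E[g(Z)\mid Z>d]/\tau$ tends to $2$. Also, for small $\delta$,
\begin{align*}
\E e^{\beta g(d+Z)}\le1+\sum_{j=1}^Je^{b/(4j\delta)}F(j\delta)\le1+Je^{-b/(12J\delta)}.
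\end{align*}
Hence all sufficiently small $\delta$ satisfy
\begin{align}
\tau<\E[g(Z)\mid Z>d]<3\tau,\qquad\E e^{\beta g(d+Z)}\le2. \label{eq:score}
\end{align}
Write $\Sigma=\sum_mg(Y_m)$.

(a) Fix $\delta$ such that \eqref{eq:score} holds and $3\tau<\sigma^2/(4L^2)$. Let $k=\lfloor\sigma\sqrt M/(2L)\rfloor$. Lemma~\ref{lem:vernier} with $r=1$ gives
\begin{align*}
k^2\theta_1\equiv\Sigma+O(\sqrt M)\pmod{k^2}.
\end{align*}
Say that the test \emph{fires} if $\tau M\le k^2\theta_1\le3\tau M$. Note that $k^2-3\tau M$ grows linearly in $M$.

Suppose the release is at $0$, and condition on no arrival before $d$. By \eqref{eq:score} and Hoeffding's inequality, the test fails to fire with probability at most $e^{-cM}$, for some $c>0$ and all large $M$.

Suppose the release is at $d$. Since $\Sigma\ge0$, firing implies $\Sigma\ge\tau M-O(\sqrt M)$. By Markov's inequality and \eqref{eq:score}, this has probability at most $2^Me^{-\beta\tau M+O(\sqrt M)}$.

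The full receiver computes $\hat l$ as in \eqref{eq:FArule} and runs the test with the shifted score $g(y-(\hat l-1)d)$. This is possible because the value of $\hat l$ is settled at the first arrival, and the vernier state is $0$ until then. It takes at most $2kL\le\sigma\sqrt M$ states. The receiver decides $\hat l-1$ if $\hat l\ge1$ and the test fires, and decides $\hat l$ otherwise.

When $l$ is sent we have $\hat l\ge l$, so an error requires one of three events:
\begin{itemize}
\item $\hat l=l$ and the test fires, which has probability at most $2^Me^{-\beta\tau M+O(\sqrt M)}$;
\item $\hat l=l+1$ and the test does not fire, which has probability at most $(1-F(d))^Me^{-cM}$;
\item $\hat l\ge l+2$, which has probability at most $(1-F(2d))^M$.
\end{itemize}
By \eqref{eq:J} and $F(2d)>F(d)$, all three exponents exceed $\DFA$.

(b) Fix $\delta$ such that \eqref{eq:score} holds, $L\tau<\sigma$ and $J\delta\le T-\Delta$. Replace the vernier by a counter for $\Sigma$ that saturates at $\lceil\tau M\rceil$, and let the test fire on saturation. This receiver has deadline $T$ and $L(\lceil\tau M\rceil+1)$ states. The same three bounds hold.
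\end{IEEEproof}

\subsection{The Size of the Improvement}

Table~\ref{tab} lists values of $\DFA$ and $\DML$ computed in \cite{source}. By Corollary~\ref{cor:binary}, they are the optimal gains on the two sides of the threshold.

\begin{table}[h]
\centering
\footnotesize
\begin{tabular}{|c|c|c|c|}
\hline
Delay & States & $\Delta=0.5$ & $\Delta=1$\\
\hline\hline
IG & $2\le S_M=o(\sqrt M)$ & 0.4541 & 1.1029\\
$\mu=b=1$ & $S_M/\sqrt M\to\infty$ & 0.4766 & 1.1070\\
\hline
L\'evy & $2\le S_M=o(\sqrt M)$ & 0.1711 & 0.3817\\
$b=1$ & $S_M/\sqrt M\to\infty$ & 0.1791 & 0.3828\\
\hline
\end{tabular}
\caption{Optimal diversity gain for binary modulation.}\label{tab}
\end{table}

For two messages the improvement is small, but for many messages it is large. Under \eqref{eq:IG}, $\DFA$ decreases exponentially in $L$. By Theorem~\ref{thm:FA}, the same is true of the best gain with $o(\sqrt M)$ states.

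In contrast, the simple vernier described before Lemma~\ref{lem:vernier} estimates the fraction of arrivals before time $2\Delta$ to within $o(1)$, using $\lceil\sqrt{2M}\rceil+1$ states. With $\xi_l=ld$, the mean fractions $F(2\Delta-ld)$ differ by at least $d\varphi$, where $\varphi$ is the minimum of $f$ on $[\Delta,2\Delta]$. Deciding for the nearest mean gives, by Hoeffding's inequality,
\begin{align}
\mathsf D\ge\frac{\varphi^2\Delta^2}{2(L-1)^2}.
\end{align}
For the L\'evy law with $b=\Delta=1$ and $L=64$, this exceeds $1.5\times10^{-6}$, whereas $\DFA<2.2\times10^{-15}$.

\section{Conclusion}\label{sec:conc}

For continuous positive delay densities and a fixed number of messages, simultaneous release with FA detection maximizes the diversity gain among all systems whose receiver has $o(\sqrt M)$ states. With a fixed deadline $T\ge\Delta$, or with particle loss, it does so up to $o(M)$ states. In the lossless L\'evy and IG channels, the first order is sharp, and so is the second for $T>\Delta$. With no deadline and no loss, the vernier detector recovers the ML gain of simultaneous release with far fewer states than a counter.

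Two questions remain open. We have not determined the optimal gain as a function of $\sigma$ when $S_M\sim\sigma\sqrt M$. For $L\ge3$, we do not know whether the exponent $1-1/L$ in Theorem~\ref{thm:vernier} can be lowered.

\appendices

\section{Proof of Lemma~\ref{lem:step}}

Let $p=p_0+p_1$. On $\{p>0\}$ the ratios $\ell_i=p_i/p$ lie in $(0,1)$. Step functions are dense in $L^1(p(y)\,dy)$. Passing to a subsequence and taking the maximum with $1/n$, we obtain strictly positive step functions $\ell_i^{(n)}$ that converge to $\ell_i$ almost everywhere on $\{p>0\}$. Define
\begin{align*}
\psi_n=p\cdot\min\big\{\ell_0/\ell_0^{(n)},\ \ell_1/\ell_1^{(n)}\big\}
\end{align*}
on $\{p>0\}$, and $\psi_n=0$ elsewhere. Then $\ell_i^{(n)}\psi_n\le p_i$, and $\ell_i^{(n)}\psi_n\to p_i$ almost everywhere. By dominated convergence we can fix $n$ with $\int\ell_i^{(n)}\psi_n>1-\epsilon$ for both $i$.

Take a partition into intervals, with $T$ as an endpoint, on which both step functions are constant. Let $\mI_1<\dots<\mI_J$ be its cells of positive $\psi_n$-mass, and let $\nu_j$ be the normalized restriction of $\psi_n$ to $\mI_j$. Then $\ell_i^{(n)}\psi_n=\sum_jc_{ij}\nu_j$ almost everywhere, with $c_{ij}>0$ and $\sum_jc_{ij}>1-\epsilon$. Because the last inequality is strict, there are positive rational probability vectors with $(1-\epsilon)a_{ij}\le c_{ij}$ for all $i$ and $j$. This gives \eqref{eq:step}.

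\section{Proof of Lemma~\ref{lem:count}}

Let $z_M=\sum w_Me_M\ge e^{-o(M)}$. For each fixed $\eta>0$, the first condition shows that the points with $\|\bn/M-\boldsymbol\pi\|>\eta$ contribute at most $z_M/2$ to this sum once $M$ is large. The same is then true with $\eta$ replaced by a sequence $\eta_M$ that tends to zero slowly enough. Hence there are points $\bn_M$ with $w_M(\bn_M)>0$, $\|\bn_M/M-\boldsymbol\pi\|\le\eta_M$ and $e_M(\bn_M)\ge z_M/2$. By the second condition,
\begin{align*}
\sum w_M'e_M\ge w_M'(\bn_M)\,z_M/2\ge e^{-o(M)}.
\end{align*}

\end{document}
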